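\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\Zt}{\mathbb Z_{(3)}}
\newcommand{\ud}{\,\mathrm d}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Singular Wasserstein splines]{Wasserstein cubic splines through densities can be singular at almost every time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Wasserstein geodesic between two densities consists of densities. We show that this fails for Wasserstein cubic splines, even when the spline is unique and induced by a map. In every dimension, for four or more equally spaced knots, there is a dense set of bounded densities whose spline is purely singular at all but countably many times. With five or more knots the data can be taken smooth, if an arbitrarily small part of the mass is disregarded. On the line we also find the size of the failure. At resolution $\delta$, every spline satisfies the time-integrated displacement convexity inequality for the entropy up to an error of order $\log\log(1/\delta)$, and this order is optimal.
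\end{abstract}
\maketitle

\section{Introduction}

We study whether the cubic spline through a family of probability densities is a curve of densities. The answer is negative in a strong sense. Minimizing the acceleration can force all the mass onto a compact subset of space-time of zero volume, whose slices at the knots nevertheless have positive measure. Data with this property lie arbitrarily close to any given data. In dimension one we also prove that no spline can concentrate much more than these examples do.

The splines in question were introduced by Benamou, Gallou\"et and Vialard \cite{BGV} and by Chen, Conforti and Georgiou \cite{CCG}. They minimize the mean squared acceleration among measures on paths with prescribed marginals. Work on their structure has centred on Monge solutions. Examples of non-Monge behaviour appear in \cite{BGV}, in \cite{Chewi} for Gaussian data, and in \cite{GKR} for the repulsive harmonic cost, to which the problem with three knots is equivalent. For two marginals on phase space, deterministic interpolations are constructed in \cite{BGV,BMQ}. Fractals have also appeared in neighbouring problems. Di Marino, Gerolin and Nenna \cite[Theorem 4.6]{DGN} found a fractal solution for the repulsive harmonic cost, which coexists with regular ones. Gladkov, Kolesnikov and Zimin \cite{GKZ,GKZ2} showed that the Sierpi\'nski tetrahedron is the unique solution of a transport problem with prescribed two-dimensional projections.

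Our question comes from two features of \cite{BGV}. The interpolant is written there as a curve of densities, while the numerical experiments show concentration effects that geodesics do not have. For geodesics, McCann \cite{McCann} proved that absolute continuity is preserved and that the entropy is convex in time. For splines one might expect particles to focus at some isolated instants. We ask whether anything worse can happen.

Section \ref{SecResults} recalls the problem and states the two theorems. In Section \ref{SecGasket} we exhibit a Besicovitch-type family of straight trajectories that is determined by four bounded marginals. Section \ref{SecDense} inserts this family near arbitrary data. Section \ref{SecEntropy} contains the entropy estimate, and its upper bounds can be read independently of Sections \ref{SecGasket} and \ref{SecDense}. Two technical proofs are given in the appendices.

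We know of no earlier study of the absolute continuity of these splines between the knots. The family of trajectories that we use is an affine copy of the plan in \cite{DGN} and of the one-dimensional Sierpi\'nski gasket, and we take what we need about its projections from Kenyon \cite{Kenyon} and Bond and Volberg \cite{BV}. The idea of certifying a fractal by a self-similar dual potential comes from \cite{GKZ}.

\section{Cubic splines through densities}\label{SecResults}

\subsection{Context}
We use $n\ge3$ equally spaced knots. After an affine change of time they are
\[
t_i=i-2,\qquad i=1,\dots,n,
\]
so the first three are $-1,0,1$. We write $e_t(\gamma)=\gamma(t)$.

\begin{definition}[Wasserstein spline \cite{BGV,CCG}]
Given compactly supported probability measures $\rho_1,\dots,\rho_n$ on $\R^d$, problem $(K)$ is to minimize
\[
\int\!\!\int_{t_1}^{t_n}|\ddot\gamma(t)|^2\ud t\ud\mu(\gamma)
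\]
over probability measures $\mu$ on $H^2([t_1,t_n],\R^d)$ with $[e_{t_i}]_*\mu=\rho_i$ for all $i$. The spline associated with a solution $\mu$ is the curve $\rho(t)=[e_t]_*\mu$.
\end{definition}

Solutions exist and are carried by natural cubic splines \cite{BGV,CCG}. We identify $x\in(\R^d)^n$ with its natural cubic interpolant $x(t)$. Then $(K)$ is the multimarginal transport problem with cost
\[
c(x)=\int_{t_1}^{t_n}|\ddot x(t)|^2\ud t=\sum_{i,k}Q_{ik}\,x_i\cdot x_k ,
\]
where $Q$ is a symmetric matrix. The cost vanishes exactly on affine paths.

We use Kantorovich duality in the following form (see \cite{KimPass}). If the data are supported in a closed ball $B$, there are Lipschitz functions $\phi_i$ on $B$ such that
\begin{equation}\label{EqDual}
c(x)\ge\sum_i\phi_i(x_i)\quad\text{on }B^n,\qquad\text{with equality on the support of every solution.}
\end{equation}
The potentials are Lipschitz because they can be chosen $c$-conjugate.

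\subsection{Main results}
Let $\Zt$ be the set of rational numbers whose reduced denominator is not divisible by $3$. It is countable and contains the knots.

\begin{theorem}[Singular splines]\label{ThmMain}
Let $d\ge1$ and $\varepsilon>0$, and let $\bar\rho_1,\dots,\bar\rho_n$ be probability measures on $\R^d$ with finite second moments.
\begin{enumerate}
\item[(a)] If $n\ge4$, there are data $\rho_i$ with $W_2(\rho_i,\bar\rho_i)\le\varepsilon$, each uniform on a compact set of positive Lebesgue measure, for which $(K)$ has a unique solution. This solution is induced by a map of the initial position. The measure $\rho(t)$ has a bounded density if $t\in\Zt$. For every other $t\in[t_1,t_n]$, its support is Lebesgue negligible.
\item[(b)] If $n\ge5$, there are densities $\rho_i\in C_c^\infty(\R^d)$ with $W_2(\rho_i,\bar\rho_i)\le\varepsilon$, and compact negligible sets $N_t\subset\R^d$, such that every solution of $(K)$ satisfies
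\[
\rho(t)(N_t)\ge1-\varepsilon\qquad\text{for all }t\in[t_1,t_n]\setminus\Zt .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Ordinary focusing cannot produce this behaviour. Suppose that the data are absolutely continuous and that a solution is induced by Lipschitz maps $\varphi(t,\cdot)$. Between two consecutive knots, $\det D_x\varphi(t,x)$ is a polynomial in $t$ of degree at most $3d$. By the area formula it is nonzero at the knots for $\rho_1$-almost every $x$, and the singular part of $\rho(t)$ has mass $\rho_1\{\det D_x\varphi(t,\cdot)=0\}$. The sum of these masses over all $t$ is at most $3d(n-1)$, so only countably many times can be singular.
\end{remark}

To quantify the concentration, let $\rho^\delta$ be the piecewise constant density obtained by averaging a measure $\rho$ on $\R$ over the cells $[k\delta,(k+1)\delta)$, $k\in\mathbb Z$. Let $\Ent(f)=\int f\log f$.

\begin{theorem}[The size of the failure]\label{ThmEntropy}
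Let $d=1$. Suppose that the data are absolutely continuous and that their supports have diameter at most $D$. Then every solution of $(K)$ has the following properties.
\begin{enumerate}
\item[(a)] For almost every $t$, the measure $\rho(t)$ vanishes on all sets of Hausdorff dimension less than $1$.
\item[(b)] For $0<\delta\le D/e$ and $1\le i<n$,
\begin{equation}\label{EqEntropy}
\int_{t_i}^{t_{i+1}}\Ent\big(\rho(t)^\delta\big)\ud t\le\frac{\Ent(\rho_i)+\Ent(\rho_{i+1})}2+\log\log\frac D\delta+5 .
\end{equation}
\end{enumerate}
The order of the error is optimal. For each $n\ge4$ there are bounded, compactly supported densities with a unique solution, and constants $\kappa,C>0$, such that the left side of \eqref{EqEntropy} is at least $\kappa\log\log(1/\delta)-C$ for all $i$ and all small $\delta$.
\end{theorem}

For a piecewise geodesic interpolation, \eqref{EqEntropy} holds without its last two terms \cite{McCann}.

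\section{A rigid family of straight trajectories}\label{SecGasket}

Call a probability measure on affine paths a \emph{free plan}. If the data are the marginals of some free plan, then the solutions of $(K)$ are exactly the free plans with these marginals. Let $\A$ be the two-dimensional space of real-valued affine paths.

\subsection{The family and its marginals}

\begin{definition}[The gasket of trajectories]
Let $\xi_1(t)=3t$, $\xi_2(t)=-1$ and $\xi_3(t)=1$, and set
\[
\Gamma=\Big\{\sum_{k\ge1}3^{-k}\xi_{j_k}\ :\ j_k\in\{1,2,3\}\Big\}\subset\A .
\]
Let $\mu_\Gamma$ be the law of this sum when the $j_k$ are independent and uniform. We write $E_t=e_t(\Gamma)$ and $\nu_t=[e_t]_*\mu_\Gamma$.
\end{definition}

Kenyon \cite{Kenyon} proved that the set $\{\sum_{k\ge1}3^{-k}a_k: a_k\in\{0,1,u\}\}$ has positive Lebesgue measure if and only if $u=p/q$ in lowest terms with $p+q\equiv0\pmod3$.

\begin{lemma}\label{LemSlices}
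If $t\notin\Zt$, then $|E_t|=0$. If $t\in\Zt$, then $|E_t|>0$ and $\nu_t$ is uniform on $E_t$. Moreover,
\[
E_{-1}=[-\tfrac32,\tfrac12],\qquad E_0=[-\tfrac12,\tfrac12],\qquad E_1=[-\tfrac12,\tfrac32].
\]
\end{lemma}

\begin{proof}
The digit set $\{-1,1,3t\}$ is an affine image of $\{0,1,u\}$ with $u+1=3(t+1)/2$. Kenyon's condition reads $u+1\in3\Zt$, that is, $t\in\Zt$.

The set $E_t$ is the union of the three sets $(E_t+\xi_j(t))/3$. Each has measure $|E_t|/3$, so they overlap in null sets. If $|E_t|>0$, the uniform measure on $E_t$ is therefore the average of its images under these three contractions. This equation characterizes $\nu_t$. For $t=-1,0,1$ the digits are in arithmetic progression, which gives the three intervals.
\end{proof}

\subsection{Four marginals determine the family}
Let
\[
P=\{(x,y,z)\in\R^3:x+y+z=0\},\qquad H=P\cap[-1,1]^3 .
\]
We use the affine bijection
\[
p:\A\to P,\qquad p(\gamma)=\big(\gamma(1)-\tfrac12,\,-2\gamma(0),\,\gamma(-1)+\tfrac12\big).
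\]
Thus $p(\gamma)\in H$ if and only if $\gamma(t_i)\in E_{t_i}$ for $i=1,2,3$. In these coordinates the map $\gamma\mapsto(\gamma+\xi_j)/3$ becomes $S_j(q)=(q+2v_j)/3$, where
\[
v_1=(1,0,-1),\qquad v_2=(-1,1,0),\qquad v_3=(0,-1,1).
\]
Hence $p(\Gamma)$ is the unique nonempty compact set $Z$ with $Z=\bigcup_jS_j(Z)$.

Let $h$ be the even, $2$-periodic function with
\[
h(r)=\tfrac49-4r^2\quad(0\le r\le\tfrac13),\qquad h(r)=2(r-\tfrac13)^2\quad(\tfrac13\le r\le1),
\]
and let
\[
g(r)=\sum_{k\ge0}27^{-k}h(3^kr).
\]
Since $h$ is $\frac83$-Lipschitz, $g$ is $3$-Lipschitz.

\begin{lemma}[Dual certificate]\label{LemKey}
The function
\[
\Phi(x,y,z)=g(x)+g(y)+g(z)-\tfrac4{13}-(x-y)(y-z)(x-z)
\]
is nonnegative on $H$, and its zero set in $H$ is $p(\Gamma)$.
\end{lemma}

\begin{proof}
See Appendix \ref{AppKey}.
\end{proof}

The first three marginals do not determine the mean of the cubic term in $\Phi$. A fourth marginal does, by the next lemma.

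\begin{lemma}\label{LemRidge}
Let $s_1,\dots,s_4$ be distinct times. Every polynomial of degree at most $3$ on $\A$ can be written as $\sum_{i=1}^4q_i(\gamma(s_i))$, where the $q_i$ are polynomials of degree at most $3$.
\end{lemma}

\begin{proof}
Write $\gamma(s)=x+sv$. For $k\le3$, the Vandermonde determinant shows that the four powers $(x+s_iv)^k$ span the homogeneous polynomials of degree $k$ in $(x,v)$.
\end{proof}

For $n\ge4$ we therefore have
\begin{equation}\label{EqSplit}
\Phi(p(\gamma))=\sum_{i=1}^n\psi_i(\gamma(t_i))\qquad\text{for all }\gamma\in\A,
\end{equation}
where $\psi_1,\psi_2,\psi_3$ are locally Lipschitz, $\psi_4$ is a polynomial of degree at most $3$, and $\psi_i=0$ for $i\ge5$.

\begin{proposition}[Rigidity]\label{PropRigid}
Let $n\ge4$ and $d\ge1$. The only free plan with marginals $\nu_{t_i}^{\otimes d}$, $i=1,\dots,n$, is $\mu_\Gamma^{\otimes d}$. Under this plan, the path is a function of its position at time $t_1$.
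\end{proposition}

\begin{proof}
Let $\mu$ be such a plan, and let $\mu'$ be the law of one coordinate of the path. The first three marginals give $p(\gamma)\in H$ for $\mu'$-almost every $\gamma$. By \eqref{EqSplit},
\[
\int\Phi\circ p\ud\mu'=\int\Phi\circ p\ud\mu_\Gamma=0 .
\]
Lemma \ref{LemKey} then gives $\mu'(\Gamma)=1$, so $\mu$ is carried by $\Gamma^d$. For $\gamma\in\Gamma$, the number $\gamma(-1)$ is a base $3$ expansion with digits $-3,-1,1$. Outside a countable set of values it determines the sequence $(j_k)$, and hence $\gamma$. Thus $\mu$ is the image of its first marginal under a Borel map that does not depend on $\mu$.
\end{proof}

\subsection{Smooth marginals}
With a fifth knot, the marginals can be smoothed by adding trajectories of small total mass, without losing rigidity.

\begin{proposition}\label{PropSmooth}
Let $n\ge5$ and $\eta>0$. There is a free plan $\bar\mu$ on $\A$ whose marginals at the knots belong to $C_c^\infty(\R)$, and such that every free plan $\mu$ with the same marginals satisfies $\mu(\Gamma)\ge1-\eta$.
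\end{proposition}

\begin{proof}
See Appendix \ref{AppSmooth}.
\end{proof}

\section{From straight trajectories to arbitrary data}\label{SecDense}

We now sample finitely many trajectories from a solution for the given data, and put a small copy of a free plan around each one. We must show that optimal particles cannot switch between copies. This rests on a count of zeros. If a scalar natural spline $u\in\R^n$ is extended affinely to $\R$, integration by parts shows that $(Qu)_i$ is the jump of its third derivative at $t_i$.

\begin{lemma}\label{LemZeros}
Let $n\ge4$, and let $I\subset\{1,\dots,n\}$ have $m$ elements, with $1\le m\le n/2$. If $u\in\R^n$ satisfies $u_i=(Qu)_i=0$ for all $i\notin I$, then $u_i=0$ for some $i\in I$.
\end{lemma}

\begin{proof}
The function $\ddot u$ is continuous, compactly supported and piecewise affine, with breakpoints only at the $t_i$, $i\in I$. If $m\le2$, then $\ddot u=0$. So $u$ is affine with at least two zeros, and $u=0$.

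If $m\ge3$, then $\ddot u$ vanishes at the two extreme breakpoints, so it has at most $m-3$ sign changes. Suppose that $u_i\ne0$ for all $i\in I$. Then no polynomial piece of $u$ vanishes identically. Since $u$ has at least $n-m\ge m$ zeros, $\dot u$ has at least $m-1$ sign changes and $\ddot u$ has at least $m-2$. This is a contradiction.
\end{proof}

Below, $\delta_a*\mu$ is the translate of a measure $\mu$ by a point or a path $a$.

\begin{proposition}[Localization]\label{PropLocal}
Let $n\ge4$, and let $\bar\rho_i$ and $\varepsilon$ be as in Theorem \ref{ThmMain}. There are natural splines $a^1,\dots,a^N$ and a radius $r>0$ with the following properties. For each $i$, the closed balls $B(a_i^j,r)$, $j=1,\dots,N$, are disjoint. If $\alpha_1,\dots,\alpha_n$ are supported in $B(0,r)$ and are the marginals of a free plan, then the data
\[
\rho_i=\frac1N\sum_{j=1}^N\delta_{a^j_i}*\alpha_i
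\]
satisfy $W_2(\rho_i,\bar\rho_i)\le\varepsilon$. The solutions of $(K)$ for these data are exactly the measures $\frac1N\sum_j\delta_{a^j}*\mu^j$, where each $\mu^j$ is a free plan with marginals $\alpha_1,\dots,\alpha_n$.
\end{proposition}

\begin{proof}
After moving each $\bar\rho_i$ by at most $\varepsilon/3$, we may assume that these measures are absolutely continuous and supported in the interior of a ball $B$. Let $\pi$ be a solution for them, and let $\phi_i$ be as in \eqref{EqDual}. Set $G(x)=c(x)-\sum_i\phi_i(x_i)\ge0$. If $G(x)=0$ and each $x_i$ is an interior point of differentiability of $\phi_i$, then
\begin{equation}\label{EqFirstOrder}
\nabla\phi_i(x_i)=2\sum_kQ_{ik}x_k\qquad\text{for all }i.
\end{equation}
Let $a^1,a^2,\dots$ be independent samples from $\pi$. Almost surely, $G(a^j)=0$ for all $j$, the points $a^1_i,a^2_i,\dots$ are distinct, and $\phi_i$ is differentiable at each of them.

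We claim that, almost surely, $G(b)>0$ for every \emph{mixed tuple}
\[
b=\big(a_1^{j(1)},\dots,a_n^{j(n)}\big),\qquad j(\cdot)\text{ not constant}.
\]
Fix $j(\cdot)$, and let $I$ be a smallest nonempty level set of it, so that $|I|\le n/2$. Consider the random vector
\[
Y=\Big(\sum_{k\in I}Q_{ik}b_k\Big)_{i\notin I}.
\]
It has no atom. Otherwise $b$ and an independent copy $b'$ would give the same $Y$ with positive probability. Let $u_k$ be the first coordinate of $b_k-b_k'$ for $k\in I$, and let $u_k=0$ for $k\notin I$. Almost surely $u_k\neq0$ for all $k\in I$, which would contradict Lemma \ref{LemZeros}.

If $G(b)=0$, the equations \eqref{EqFirstOrder} for $i\notin I$ say that $Y$ equals a fixed function of $(b_i)_{i\notin I}$. Since $Y$ is atomless and independent of $(b_i)_{i\notin I}$, this has probability zero. There are countably many $j(\cdot)$, so the claim follows.

By the law of large numbers, we can fix a sample with all these properties and an $N$ such that $W_2(\frac1N\sum_{j\le N}\delta_{a^j_i},\bar\rho_i)\le\varepsilon/3$ for all $i$. Take $r\le\varepsilon/3$ so small that the balls are disjoint. This gives the bound on the distance. Define new potentials on the balls by
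\[
\tilde\phi_i(a^j_i+w)=\phi_i(a_i^j)+\nabla\phi_i(a_i^j)\cdot w,\qquad|w|\le r,
\]
and let $\tilde G(x)=c(x)-\sum_i\tilde\phi_i(x_i)$. Let $w\in B(0,r)^n$. Since $c$ is quadratic, \eqref{EqFirstOrder} gives $\tilde G(a^j+w)=c(w)$. For each of the finitely many mixed tuples, $\tilde G(b+w)=G(b)+O(r)$, which is positive once $r$ is small enough.

Thus $\tilde G\ge0$, with equality exactly at the points $a^j+w$ with $w$ affine. Admissible plans carried by these points exist by hypothesis, so they are exactly the solutions. Because the balls are disjoint, they are the measures described in the statement.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMain}]
For (a), apply Proposition \ref{PropLocal} to the marginals of $\mu_\Gamma^{\otimes d}$, dilated by a small factor $\theta>0$. By Lemma \ref{LemSlices}, each $\rho_i$ is uniform on a compact set of positive measure. By Proposition \ref{PropRigid}, every $\mu^j$ is the dilate of $\mu_\Gamma^{\otimes d}$, so the solution is unique. The initial position determines first $j$ and then the path. The measure $\rho(t)$ is an average of $N$ translates of the dilate of $\nu_t^{\otimes d}$, and its support is
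\[
N_t=\bigcup_{j=1}^N\big(a^j(t)+\theta E_t^d\big).
\]
Lemma \ref{LemSlices} gives the conclusion.

For (b), use instead the dilate of $\bar\mu^{\otimes d}$, where $\bar\mu$ is given by Proposition \ref{PropSmooth} with $\eta=\varepsilon/d$. The data are then smooth. Applying that proposition to each coordinate gives $\mu^j(\theta\Gamma^d)\ge1-\varepsilon$ for all $j$. Hence $\rho(t)(N_t)\ge1-\varepsilon$.
\end{proof}

\section{What remains of displacement convexity}\label{SecEntropy}

In this section $d=1$. Optimal trajectories may cross, but we show that between the knots they cross transversally. This is a form of the Monge--Mather shortening principle \cite[Chapter 8]{Villani}; compare \cite[Section 4.2]{BMQ}. We then argue as Kaufman \cite{Kaufman} did for projections and C\'ordoba \cite{Cordoba} did for the planar Kakeya problem.

\begin{lemma}[Transversality]\label{LemTrans}
Let $\gamma,\gamma'$ belong to the support of a solution, and let $u=\gamma-\gamma'$. Let $J\subset[t_1,t_n]$ be an interval of length $1/2$ with a knot $t_i$ as an endpoint. Then
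\begin{equation}\label{EqTrans}
|u(t_i)|\le6\big(|u(t)|+|t-t_i|\,|\dot u(t)|\big)\qquad\text{for }t\in J.
\end{equation}
Consequently, for every $\delta>0$,
\begin{equation}\label{EqSublevel}
\big|\{t\in J:|u(t)|\le\delta\}\big|\le\min\Big(\frac12,\frac{36\,\delta}{|u(t_i)|}\Big).
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $\tau=|t-t_i|>0$. The interval $(t-\tau,t+\tau)$ contains no knot. Build a path that follows $\gamma$ before this interval and $\gamma'$ after it, with the Hermite cubic in between. Build a second path with the roles of $\gamma$ and $\gamma'$ exchanged. At each knot, the new pair occupies the same two positions as the old pair. By \eqref{EqDual}, its total energy is at least that of the old pair.

On a unit time interval, the cubic with positions $x,y$ and velocities $v,w$ at the two ends has energy \cite{BGV}
\[
12(x-y)^2+4\big(v^2+w^2+vw+3(v+w)(x-y)\big).
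\]
The exchange affects only the terms that couple $(x,v)$ with $(y,w)$. After rescaling time, the comparison of energies becomes
\[
6xy-vw+3(vy-wx)\ge0,
\]
where now $x=u(t-\tau)$, $y=u(t+\tau)$, $v=2\tau\dot u(t-\tau)$ and $w=2\tau\dot u(t+\tau)$. Write $u(t+\tau s)=b_0+b_1s+b_2s^2+b_3s^3$. The left side equals
\[
6b_0^2-12b_0b_2-2b_2^2+2b_1^2+12b_1b_3-6b_3^2,
\]
so the inequality reads
\[
(b_2+3b_0)^2+3(b_3-b_1)^2\le12b_0^2+4b_1^2 .
\]
By Cauchy--Schwarz, $|b_2+3b_0|+|b_3-b_1|\le4|b_0|+4|b_1|$. Since
\[
u(t\pm\tau)=-2b_0\pm2b_1+(b_2+3b_0)\pm(b_3-b_1),
\]
we obtain \eqref{EqTrans}.

Estimate \eqref{EqSublevel} is trivial if $|u(t_i)|<12\delta$. Otherwise, \eqref{EqTrans} gives $|\dot u|\ge|u(t_i)|/6$ on the sublevel set. A nonconstant cubic takes each value at most three times, so the integral of $|\dot u|$ over this set is at most $6\delta$. This proves \eqref{EqSublevel}.
\end{proof}

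\begin{proof}[Proof of Theorem \ref{ThmEntropy}]
Let $\mu$ be a solution, and let $J$ and $t_i$ be as in Lemma \ref{LemTrans}.

(a) Fix $0<s<1$. Integrating \eqref{EqSublevel} over the levels gives $\int_J|u(t)|^{-s}\ud t\le C_s|u(t_i)|^{-s}$. Integrating over $\gamma'$, we get
\[
\int_J\int\frac{\rho(t)(\mathrm dy)}{|\gamma(t)-y|^s}\ud t\le C_s\int\frac{\rho_i(\mathrm dy)}{|\gamma(t_i)-y|^s}.
\]
The potential $|\cdot|^{-s}*\rho_i$ is finite Lebesgue almost everywhere, hence $\rho_i$-almost everywhere. By Fubini's theorem, for almost every $t\in J$ the potential $|\cdot|^{-s}*\rho(t)$ is finite $\rho(t)$-almost everywhere. At a point $x$ where it is at most $M$, we have $\rho(t)([x-r,x+r])\le Mr^s$ for all $r>0$. So $\rho(t)$ vanishes on sets of zero $s$-dimensional Hausdorff measure. Now let $s\to1$ along a sequence.

(b) We may assume that the entropies on the right of \eqref{EqEntropy} are finite. Let
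\[
k(r)=\min(1/\delta,72/|r|)\,\mathbf 1_{|r|\le D},\qquad\text{so that}\qquad \|k\|_{L^1}\le2+144\log\frac D\delta\le e^5\log\frac D\delta .
\]
Since $\rho^\delta(x)\le\delta^{-1}\rho([x-\delta,x+\delta])$, estimate \eqref{EqSublevel} gives
\[
2\int_J\rho(t)^\delta(\gamma(t))\ud t\le(k*\rho_i)(\gamma(t_i))
\]
for $\gamma$ in the support of $\mu$. We apply Jensen's inequality, first in time and then with respect to $\rho_i$:
\begin{align*}
2\int_J\Ent\big(\rho(t)^\delta\big)\ud t
&=\int2\int_J\log\rho(t)^\delta(\gamma(t))\ud t\ud\mu(\gamma)\le\int\rho_i\log(k*\rho_i)\\
&=\Ent(\rho_i)+\int\rho_i\log\frac{k*\rho_i}{\rho_i}\le\Ent(\rho_i)+\log\|k\|_{L^1}.
\end{align*}
Averaging the estimates for the two halves of $[t_i,t_{i+1}]$ gives \eqref{EqEntropy}.

For optimality, take the data $\nu_{t_i}$. By Proposition \ref{PropRigid} the solution is unique and $\rho(t)=\nu_t$. Bond and Volberg \cite[Theorem 1]{BV} proved that, for some $\kappa>0$, the orthogonal projections of the $\delta$-neighbourhood of the equilateral gasket of ratio $1/3$ have mean length $O((\log\frac1\delta)^{-\kappa})$. The set $p(\Gamma)$ is such a gasket.

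For $t\in[t_1,t_n]$, the map $e_t\circ p^{-1}$ is an orthogonal projection, up to a translation and a factor bounded above and below. Its direction turns with a speed bounded below. Hence
\[
\int_{t_i}^{t_{i+1}}\big|E_t+[-\delta,\delta]\big|\ud t\le C\big(\log\tfrac1\delta\big)^{-\kappa}.
\]
The density $\nu_t^\delta$ vanishes outside $E_t+[-\delta,\delta]$, so $\Ent(\nu_t^\delta)\ge-\log|E_t+[-\delta,\delta]|$. Jensen's inequality in time gives the lower bound.
\end{proof}

\section{Perspectives}

Theorem \ref{ThmMain} has a consequence for computation. For the data of part (a), take any approximate plans that converge weakly to a solution and whose paths stay in a fixed bounded region. By lower semicontinuity, the entropy of their marginal tends to infinity at every time outside $\Zt$. So no bound on the intermediate densities can hold uniformly as a regularization is removed. On the other hand, the exact spline has a bounded density at every dyadic time, and Theorem \ref{ThmEntropy} shows that on the line the average concentration grows very slowly with the resolution. The singularity could therefore easily go unnoticed in simulations.

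We leave several questions open. With three knots, $\mu_\Gamma$ is still a solution but is not the only one. Indeed, by Archimedes' theorem, the projection onto $P$ of the uniform measure on a suitable sphere also has uniform coordinates. We do not know whether three densities always admit a spline that is absolutely continuous at almost every time. Our examples use the arithmetic of the knots, and we have not treated general spacings. We also do not know whether smooth data can force all the mass to be singular. Finally, the analogue of Theorem \ref{ThmEntropy}(a) in $\R^d$ would say that $\rho(t)$ has dimension $d$ at almost every time. This is a problem of Kakeya--Nikodym type for cubic curves in $\R^{d+1}$.

\appendix

\section{Proof of Lemma \ref{LemKey}}\label{AppKey}

Write $\Theta=(x-y)(y-z)(x-z)$. The function $g$ is even and $2$-periodic, and
\[
g(r)=h(r)+\tfrac1{27}\,g(3r).
\]
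In particular, $g\ge h\ge0$ and $g-h$ is $\frac13$-Lipschitz.

\subsection*{Step 1: self-similarity}
Let $q=(x,y,z)\in H$, and set
\[
A=6(x+1)^2+12(1-y^2)+6(z-1)^2 .
\]
By the definition of $h$,
\[
27\Big[g\Big(\frac{x+2}3\Big)+g\Big(\frac y3\Big)+g\Big(\frac{z-2}3\Big)\Big]=g(x)+g(y)+g(z)+A .
\]
Expanding and using $x+y+z=0$,
\[
27\,\Theta(S_1q)=(x-y+2)(y-z+2)(x-z+4)=\Theta(q)+A-8 .
\]
Since $27\cdot\frac4{13}-8=\frac4{13}$, we get $27\,\Phi(S_1q)=\Phi(q)$. Cyclic permutations of the coordinates preserve $\Phi$ and permute the $v_j$. Therefore
\begin{equation}\label{EqSelf}
\Phi(S_jq)=\tfrac1{27}\Phi(q)\qquad\text{for }q\in H,\ j=1,2,3 .
\end{equation}
As $S_1v_1=v_1$, we have $\Phi(v_1)=0$. So $m=\min_H\Phi\le0$.

\subsection*{Step 2: every minimizer lies in some $S_j(H)$}
Let $q\in H$ with $\Phi(q)=m$. Exchanging two coordinates changes the sign of $\Theta$ and preserves the other terms of $\Phi$, so $\Theta(q)\ge0$. After a cyclic permutation, we may then assume that $x\ge y\ge z$. The map $(x,y,z)\mapsto(-z,-y,-x)$ preserves this ordering, the function $\Phi$ and the set
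\[
S_1(H)=\{(x,y,z)\in H: x\ge\tfrac13,\ |y|\le\tfrac13,\ z\le-\tfrac13\}.
\]
So we may also assume that $y\le0$. Then $q=(a+b,-a,-b)$ with $0\le a\le b$, and we must show that $a\le\frac13\le b$.

Put $s=a+b\le1$ and $w=b-a$, so that $\Theta=w(9s^2-w^2)/4$. If $a>\frac13$ or $b<\frac13$, we can increase $w$ slightly, with $s$ fixed, and remain in $H$. The upper right derivative of $\Phi$ along this motion is at most
\[
\Delta=\tfrac12\big(h'(b)-h'(a)\big)+\tfrac13-\tfrac94s^2+\tfrac34w^2 .
\]
Minimality requires $\Delta\ge0$. We rule out three cases.

\emph{Case $a>\frac13$.} Here $s>\frac23+w$, so
\[
\Delta\le2w+\tfrac13-\big(1+3w+\tfrac94w^2\big)+\tfrac34w^2<0 .
\]

\emph{Case $b<\frac13$ and $s\ge\frac25$.} Here $w\le\frac13$, so
\[
\Delta\le-4w+\tfrac34w^2+\tfrac13-\tfrac9{25}<0 .
\]

\emph{Case $b<\frac13$ and $s<\frac25$.} The point $(a,b)$ lies in the convex polygon with vertices $(0,0)$, $(0,\frac13)$, $(\frac1{15},\frac13)$ and $(\frac15,\frac15)$. Hence $a^2+b^2\le\frac{26}{225}$. Also $\Theta\le\frac94s(b^2-a^2)\le\frac1{10}$. Therefore
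\[
\Phi(q)\ge h(a)+h(b)-\tfrac4{13}-\tfrac1{10}\ge\tfrac{32}{75}-\tfrac4{13}-\tfrac1{10}=\tfrac{37}{1950}>0,
\]
which contradicts $m\le0$.

\subsection*{Step 3: conclusion}
By Step 2, a minimizer has the form $S_jq'$ with $q'\in H$. Then \eqref{EqSelf} gives $m=\Phi(q')/27\ge m/27$, so $m=0$. The zero set $Z$ of $\Phi$ in $H$ is compact and nonempty. By Step 2 and \eqref{EqSelf}, it satisfies $Z=\bigcup_jS_j(Z)$. Hence $Z=p(\Gamma)$. \qed

\section{Proof of Proposition \ref{PropSmooth}}\label{AppSmooth}

We smooth the marginal at each knot with a beam of fast trajectories. The beam meets the gasket at that knot and is far from it at the other knots.

\subsection*{Step 1: the plan}
For $j=1,\dots,n$, choose $\chi_j\in C_c^\infty(\R)$ with $0\le\chi_j\le1$ and $\chi_j=1$ on $E_{t_j}$. Set
\[
r_j=(\chi_j-\mathbf 1_{E_{t_j}})/|E_{t_j}|\ge0 .
\]
Since the sets $E_{t_j}$ are compact, we can arrange that $\sum_j\int r_j\le\eta$. Fix a probability density $\zeta\in C_c^\infty(\R)$. Let $\sigma_j$ be the image of $r_j(s)\zeta(v)\ud s\ud v$ under the map sending $(s,v)$ to the path $t\mapsto s+v(t-t_j)$. Its marginal at $t_j$ is $r_j$. Its marginal at any other knot is a convolution with a dilate of $\zeta$, and so is smooth.

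Fix $R$ such that $\Gamma$ and the supports of the $\sigma_j$ lie in
\[
\mathcal B=\{\gamma\in\A:|\gamma(t_i)|\le R\text{ for all }i\}.
\]
Take real numbers $w_1,\dots,w_n$ that are linearly independent over $\mathbb Q$. For a large $\lambda$, let $L_j(t)=\lambda w_j(t-t_j)$ and
\[
\bar\mu=\frac1{Z}\Big(\mu_\Gamma+\sum_{j=1}^n\delta_{L_j}*\sigma_j\Big),
\]
where $Z\le1+\eta$ is the normalizing constant. Since $\nu_{t_i}+r_i=\chi_i/|E_{t_i}|$, the marginal of $\bar\mu$ at $t_i$ belongs to $C_c^\infty(\R)$. It is supported in the union of the intervals
\begin{equation}\label{EqIntervals}
[-R,R]\qquad\text{and}\qquad L_j(t_i)+[-R,R],\quad j\ne i.
\end{equation}
These intervals are disjoint for large $\lambda$.

\subsection*{Step 2: the beams do not mix}
Let $\gamma\in\A$ lie in one of the intervals \eqref{EqIntervals} at each $t_i$, and let $\lambda m_i$ be the centre of that interval. Then $|m_{i-1}-2m_i+m_{i+1}|\le4R/\lambda$. The $m_i$ range over a finite set independent of $\lambda$. So for large $\lambda$ these second differences vanish.

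By linear independence, the coefficient of $w_j$ in $m_i$ is then an affine function of $i$. At each $i$ it equals $0$ or $t_i-t_j$, so it coincides with one of these two functions. Each $m_i$ involves at most one $w_j$, so the second alternative occurs for at most one $j$. Hence $\gamma\in\mathcal B$, or $\gamma\in L_j+\mathcal B$ for some $j$.

\subsection*{Step 3: the certificate}
We modify the functions $\psi_i$ of \eqref{EqSplit}. For $i\ge4$, put $q_i=\psi_i$. For $i\le3$, write $E_{t_i}=[a_i,b_i]$, let $l_i$ be the affine function that agrees with $\psi_i$ at $a_i$ and $b_i$, and put
\[
q_i(s)=l_i(s)+M(s-a_i)(s-b_i).
\]
Let $C_0$ be a common Lipschitz constant of the functions $\psi_i-l_i$ on $[-R,R]$, and take $M>2C_0$. Since $b_i-a_i\ge1$, for $i\le 3$ we have
\begin{equation}\label{EqKink}
\begin{aligned}
\psi_i-q_i&\ge(M/2-C_0)\dist(\cdot,\{a_i,b_i\})&&\text{on }E_{t_i},\\
q_i-\psi_i&\ge(M/2-C_0)\dist(\cdot,E_{t_i})&&\text{on }[-R,R]\setminus E_{t_i}.
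\end{aligned}
\end{equation}
For every $i$, define $\tilde\psi_i=\max(\psi_i,q_i)$ on $[-R,R]$.

Each $q_j$ is a polynomial of degree at most $3$, and there are at least four knots other than $t_j$. By Lemma \ref{LemRidge}, there are polynomials $q_{ij}$ such that
\[
q_j(\gamma(t_j))+\sum_{i\ne j}q_{ij}(\gamma(t_i))=0\qquad\text{for all }\gamma\in\A .
\]
Define $\tilde\psi_i=q_{ij}$ on $L_j(t_i)+[-R,R]$ for $j\ne i$, and let $\Psi(\gamma)=\sum_i\tilde\psi_i(\gamma(t_i))$.

On $L_j+\mathcal B$ we have $\Psi(\gamma)=(\psi_j-q_j)_+(\gamma(t_j))\ge0$. This vanishes almost everywhere for $\delta_{L_j}*\sigma_j$: trivially if $j\ge4$, and because $r_j=0$ on $E_{t_j}$ if $j\le3$. For $j=1$, it is positive whenever $\gamma(t_1)\in(a_1,b_1)$.

On $\mathcal B$, put $\omega(\gamma)=\sum_{i\le3}\dist(\gamma(t_i),E_{t_i})$. By \eqref{EqSplit} and \eqref{EqKink},
\[
\Psi(\gamma)\ge\Phi(p(\gamma))+(M/2-C_0)\,\omega(\gamma),
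\]
with equality if $\omega(\gamma)=0$. If $p(\gamma)\notin H$, the point $p(\gamma)/\|p(\gamma)\|_\infty$ belongs to $H$ and lies within $\ell^\infty$-distance $2\omega(\gamma)$ of $p(\gamma)$. Since $\Phi$ is locally Lipschitz and nonnegative on $H$, we have $\Phi\circ p\ge-C_1\omega$ on $\mathcal B$, with $C_1$ independent of $M$. Take $M>2(C_0+C_1)$. Then $\Psi\ge0$ on $\mathcal B$, and by Lemma \ref{LemKey} its zero set there is $\Gamma$.

\subsection*{Step 4: conclusion}
Let $\mu$ be a free plan with the same marginals as $\bar\mu$. By Steps 2 and 3, $\Psi\ge0$ holds $\mu$-almost everywhere, and $\int\Psi\ud\mu=\int\Psi\ud\bar\mu=0$. So $\Psi=0$ holds $\mu$-almost everywhere.

The paths with $\gamma(t_1)\in(a_1,b_1)$ have $\mu$-mass $1/Z\ge1-\eta$. Almost all of them lie in $\mathcal B$ or in $L_1+\mathcal B$, and in the second case $\Psi>0$. Hence almost all of them lie in $\Gamma$. \qed

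\end{document}
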